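# Particle Motions in a Chaotic Absorbing Medium: The Critical Population Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A particle follows a $C^2$ diffeomorphism of a torus, is perturbed by an additive noise of amplitude $\varepsilon$, and is killed by hard and soft obstacles. The orbits that never meet a hard obstacle are assumed to form an isolated mixing hyperbolic set. We determine how many interacting particles are needed to estimate all survival probabilities up to time $\kappa\log(1/\varepsilon)$, for any large fixed $\kappa$. The answer is $\varepsilon^{-a^*+o(1)}$, where $a^*$ is the codimension, inside the unstable manifolds, of the associated equilibrium state. Any number of positive Lyapunov exponents is allowed, with no conformality or domination. If the unstable Oseledets splitting is continuous, every larger exponent suffices for a time polynomial in $1/\varepsilon$. The exponent $a^*$ is not determined by the Lyapunov exponents and the escape rate, and it can jump under an arbitrarily small change of the map.

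## INTRODUCTION

Let $F$ be a diffeomorphism of a flat torus $E$ of dimension $d$, and consider the Markov chain

$$X_{t+1}=F(X_t)+\varepsilon\omega_{t+1},$$

where the $\omega_t$ are independent and identically distributed. At time $t$ the particle survives with probability $G(X_t)$. The hard obstacles are the zeros of $G$, and the soft ones are the regions where $0<G<1$. With $T$ the killing time, the quantities of interest are

$$\gamma_t(1)=\mathbb P(T\ge t)=\mathbb E\prod_{s<t}G(X_s)\qquad\text{and}\qquad \mathbb Q_t=\mathrm{Law}\big((X_0,\dots,X_t)\mid T\ge t\big).$$

Del Moral and Doucet [1] approximate them with $N$ particles, among which the survivors are duplicated to replace the dead. This gives an unbiased estimate $\gamma_t^N(1)$ of $\gamma_t(1)$. Their control of extinction assumes that a surviving particle can always survive one more step, and their time-uniform estimates assume strong mixing. Corollary 4 of Ref. [1] leaves open how the population should be matched to the horizon.

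For chaotic $F$ and small $\varepsilon$, the first assumption typically fails and the mixing constants degenerate. Yet this is how genealogical methods [2] are applied to deterministic models: a weak noise is added so that duplicates eventually separate [3,4]. In Ref. [4] it is recommended to validate the output by decreasing the noise. In Ref. [5] a related splitting method is seen numerically to lose its efficiency when the noise is weak.

We find the cost of a weak noise for uniformly hyperbolic dynamics, that is, under Assumption (H) below. Put $L=\log(1/\varepsilon)$ and $R_t=\gamma_t^N(1)/\gamma_t(1)$. Let $N_\varepsilon(\kappa)$ be the least $N$ such that $\mathbb E|R_t-1|\le1/2$ for all $t\le\kappa L$. For every large $\kappa$ we prove that

$$\lim_{\varepsilon\to0}\frac{\log N_\varepsilon(\kappa)}{\log(1/\varepsilon)}=a^*:=d_u-\delta^u. \tag{1}$$

Here $d_u$ is the dimension of the unstable manifolds. The number $\delta^u$ is the dimension, along these manifolds, of the invariant measure that describes long surviving trajectories.

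With $\varepsilon^{-a}$ particles and $a>a^*$, the system survives this horizon with high probability, and its ancestral lines approximate $\mathbb Q_t$. Under the additional continuity condition (C), this lasts for $\varepsilon^{-c}$ steps, for some $c>0$. If $a<a^*$, some estimate within $O(L)$ steps is, with high probability, a vanishing fraction of the true value.

With a single positive Lyapunov exponent and only hard obstacles, $a^*$ is the escape rate divided by that exponent. This is the codimension in the relation of Kantz and Grassberger [6]. The difficulty lies in having several exponents $\chi_i$, because a perturbation then becomes visible at a different time $L/\chi_i$ in each direction. Between these times, the survival probability depends on how thin sets of different orientations overlap, and the dimension of the limiting measure gives no direct control of this. We count the possible futures of one particle using the partial entropies of Ledrappier and Young [7]. The count shows that no intermediate horizon costs more, in exponent, than a long one.

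The nonasymptotic bounds of Refs. [8,9] rely on mixing or Lyapunov conditions and do not identify the dependence on $\varepsilon$. Our particle estimates use truncation instead. This idea comes from the work of Chatterjee and Diaconis on importance sampling [10], and related coverage conditions for particle filters appear in Ref. [11]. Lemmas 1–3 adapt the classical shadowing and volume arguments of Refs. [12,13].

## HYPERBOLIC MOTIONS AMONG HARD AND SOFT OBSTACLES

The following assumption is in force throughout.

**Assumption (H).** The map $F$ is a $C^2$ diffeomorphism. The potential $G:E\to[0,1]$ is positive and Lipschitz on a closed set $S$ and vanishes elsewhere. The set $K=\bigcap_{s\in\mathbb Z}F^s(S)$ lies in the interior of $S$, and is infinite, hyperbolic and topologically mixing. The noise has a bounded density supported in the unit ball. The law of $X_0$ has a bounded density, which is bounded below near $K$.

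This covers mixing horseshoes, hyperbolic attractors and, with $S=E$, Anosov maps. If $K$ is not an attractor, some point of $S$ is mapped outside $S$, and Assumption (A) of Ref. [1] fails for small $\varepsilon$.

All estimates below are for sufficiently small $\varepsilon$. Constants $c,C$ do not depend on $\varepsilon$, on times or on points, and $\asymp$ means equality up to such factors. For $y\in K$ we write $y_s=F^s(y)$. We set

$$J_t(y)=\big|\det DF^t(y)|_{E^u_y}\big|,\qquad \varphi=\log G-\log J_1,\qquad \varphi_t(y)=\sum_{s<t}\varphi(y_s),$$

$$B_t(y,b)=\{z\in K:\ |z_s-y_s|<b\ \text{ for }0\le s\le t\}.$$

We use four groups of known facts.

**(F1) Equilibrium state** [12,14,15]. The Hölder function $\varphi$ has a unique equilibrium state $\mu$ on $K$. It is ergodic, with entropy $h$ and pressure $\Lambda=h+\mu(\varphi)$. For each small fixed $b$,

$$\mu(B_t(y,b))\asymp e^{\varphi_t(y)-t\Lambda}. \tag{2}$$

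The same estimate holds for the cylinders of a Markov partition. Hence, on each rectangle, $\mu$ is comparable to the product of a measure on pasts and a measure on futures. Deviations of Birkhoff averages of continuous functions have exponentially small $\mu$-probability.

**(F2) Lyapunov norms** [14, Supplement]. Let $\chi_1>\dots>\chi_r>0$ be the positive exponents of $\mu$. Denote their Oseledets spaces by $E_i$ and their multiplicities by $d_i$, so that $d_u=\sum d_i$. Fix a small $\alpha>0$. Along almost every orbit there are inner products that make $E_1,\dots,E_r$ and the stable space orthogonal, for which $DF$ does not expand the stable space, and

$$e^{\chi_i-\alpha}\le\frac{\|DF(y_s)v\|_{s+1}}{\|v\|_s}\le e^{\chi_i+\alpha}\quad(v\in E_i\setminus0),\qquad \frac{|v|}{\ell_s}\le\|v\|_s\le\ell_s|v|\quad(v\in\mathbb R^d),\qquad \ell_{s\pm1}\le e^\alpha\ell_s. \tag{3}$$

Here $\ell_s=\ell(y_s)$ for a finite measurable function $\ell\ge1$.

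**(F3) Partial entropies** [7, Section 7]. Let $W^i(y)$ be the strong unstable manifold tangent to $E_1\oplus\dots\oplus E_i$. There is a measurable partition whose atom $\pi_i(y)$ is, for almost every $y$, a neighborhood of $y$ in $W^i(y)$. Let $\mu^i_y$ be the conditional measure on this atom. For $i=0$, put $W^0(y)=\pi_0(y)=\{y\}$. There are numbers $0=h_0\le\dots\le h_r=h$ such that, almost everywhere and for every $b>0$,

$$\limsup_{t\to\infty}-\frac1t\log\mu^i_y(B_t(y,b))\le h_i. \tag{4}$$

The numbers $\delta_i=(h_i-h_{i-1})/\chi_i$ lie in $[0,d_i]$. For almost every $y$, the measure $\mu^r_y$ has pointwise dimension $\delta^u=\sum\delta_i$ at $y$.

**(F4) Local manifolds** [16]. Let $0\le i<r$ and $\beta>\chi_{i+1}$. For almost every $y$ and all sufficiently small $b$, every $z$ satisfying $|F^{-s}z-F^{-s}y|\le be^{-\beta s}$ for all $s\ge0$ belongs to $\pi_i(y)$.

In this notation,

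$$a^*=\sum_i(d_i-\delta_i),\qquad I:=\mu(\log G)-\Lambda=\sum_i(d_i-\delta_i)\chi_i. \tag{5}$$

Thus $I/\chi_1\le a^*\le I/\chi_r$. For $G=1_S$, the number $I=-\Lambda$ is the escape rate.

The next condition is needed only for polynomial horizons.

**Assumption (C).** The splitting $E^u=E_1\oplus\dots\oplus E_r$ agrees almost everywhere with a continuous invariant splitting over $K$.

It holds when $r=1$. It also holds for small perturbations of hyperbolic toral automorphisms whose expanding eigenvalues are simple and of distinct moduli, and in the two examples below.

**Example 1.** In a large three-dimensional torus, take $S=[-1,1]^3$, $G=1_S$ and $|b|\le1/2$. Consider a horseshoe with the two affine branches

$$F(x)=\big(16(x_1\mp\tfrac12),\ 4(x_2\mp b),\ \tfrac14x_3\pm\tfrac12\big).$$

For every $b$, the measure $\mu$ is uniform Bernoulli, the positive exponents are $\log16$ and $\log4$, and the escape rate is $\log32$. Take two points of $K$ on a local unstable plane whose itineraries first differ at time $j$. Their distance is of order $4^{-j}$ if $b\ne0$, and of order $16^{-j}$ if $b=0$. Therefore

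$$a^*=3/2\quad(b\neq0),\qquad a^*=7/4\quad(b=0).$$

**Example 2.** Take a product of systems satisfying (H), each with one unstable direction, and the product potential. The unstable conditional measures are products, so $a^*=\sum_j I^{(j)}/\chi^{(j)}$. For identical factors, the exponent of the required population grows linearly with their number.

We now describe the motion near an orbit of $K$. An *$\varepsilon$-orbit* is a sequence with $x_{s+1}=F(x_s)+\varepsilon\omega_{s+1}$ and $|\omega_{s+1}|\le1$.

Fix $y\in K$ and a time interval $[j_0,j]$, and put $A_s=DF(y_s)$. Suppose the $A_s$ preserve splittings $\mathbb R^d=V_s^+\oplus V_s^-$ whose summands carry inner products. Write $\|v\|=\max(\|v^+\|,\|v^-\|)$, omitting the time index. Assume that

$$\|A_sv^+\|\ge b_+\|v^+\|,\qquad \|A_sv^-\|\le b_-\|v^-\|,\qquad b_+\ge1,\qquad b_-+\sigma<b_+-\sigma,$$

where $0<\sigma\le1/2$. Let $U_s$ be small Euclidean balls centered at $y_s$, with $\|DF-A_s\|\le\sigma$ on $U_s$ for $s<j$. An $\varepsilon$-orbit is *confined* if $x_s\in U_s$ throughout the interval. Let $\varepsilon'$ bound the norms of all vectors of Euclidean length at most $2\varepsilon$.

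**Lemma 1.** *(i) Let $v_s$ be the difference of two confined orbits. Suppose that $u_s>0$, that $\|v_s\|\le u_s$ for $s=j_0$ and $s=j$, and that*

$$u_s>\max\Big\{\frac{u_{s+1}+\varepsilon'}{b_+-\sigma},\ (b_-+\sigma)u_{s-1}+\varepsilon'\Big\}\qquad(j_0<s<j). \tag{6}$$

*Then $\|v_s\|\le u_s$ throughout.*

*(ii) Fix the noise and a plane parallel to $V^+_{j_0}$. On the starting points of confined orbits in this plane, the map $x_{j_0}\mapsto(x_j-y_j)^+$ is injective. Its Jacobian is*

$$\prod_{s=j_0}^{j-1}\big|\det A_s|_{V_s^+}\big|\ \exp O\Big(\sum_{s=j_0}^{j-1}\|DF(x_s)-A_s\|\Big),$$

*where the implicit constant depends only on $d$.*

*Proof.* We have $\|v_{s+1}-A_sv_s\|\le\sigma\|v_s\|+\varepsilon'$. If $\|v_s\|=\|v_s^+\|$, this gives $(b_+-\sigma)\|v_s\|\le\|v_{s+1}\|+\varepsilon'$. Otherwise $\|v_s\|\le(b_-+\sigma)\|v_{s-1}\|+\varepsilon'$. By (6), the ratio $\|v_s\|/u_s$ cannot attain a maximum greater than $1$ at an interior time. This proves (i).

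When the two noises agree, the term $\varepsilon'$ disappears. A nonzero difference in the cone $\|v^-\|\le\|v^+\|$ then stays nonzero and in this cone, which gives injectivity. Tangent vectors obey the same rule, so the transported tangent plane is always a graph of slope at most $1$ over $V_s^+$. In the $V^+$ coordinate, each step is therefore $A_s|_{V_s^+}$ plus a map of norm at most $\|DF(x_s)-A_s\|$. Since $b_+\ge1$ and $\sigma\le1/2$, taking determinants proves (ii). □

**Lemma 2.** *There are $\rho_0>0$ and $\theta\in(0,1)$ with the following properties. Say that an $\varepsilon$-orbit follows $y\in K$ on $[0,j]$ if $|x_s-y_s|\le\rho_0$ on this interval. In that case*

$$|x_s-y_s|\le C\big(\varepsilon+\theta^s|x_0-y_0|+\theta^{j-s}|x_j-y_j|\big). \tag{7}$$

*If $j\le1/\varepsilon$, then $\prod_{s<j}G(x_s)\asymp\prod_{s<j}G(y_s)$, and the following hold for each fixed noise sequence.*

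*(i) The starting points of the orbits that follow $y$ and satisfy $|x_j-y_j|\le b$ meet each plane parallel to $E_y^u$ in a set of $d_u$-volume at most $Cb^{d_u}/J_j(y)$.*

*(ii) The starting points of the orbits that stay within $\rho_0/4$ of $(y_s)$ have volume at least $c/J_j(y)$.*

*Proof.* Apply Lemma 1 to the uniform hyperbolic splitting, with adapted norms and small $\sigma$ and $\rho_0$. Choose $\theta<1$ larger than both $b_-+\sigma$ and $1/(b_+-\sigma)$. We also take $\rho_0$ small enough for (2) to apply. We require the $\rho_0$-neighborhood of $K$ to lie in $S$, with the initial density bounded below on it.

For $v_s=x_s-y_s$, the sequence $u_s=C\varepsilon+\theta^s\|v_0\|+\theta^{j-s}\|v_j\|$ satisfies (6). This proves (7). For $j\le1/\varepsilon$ it follows that $\sum_s|v_s|\le C$. The products of $G$ are thus comparable, and the Jacobian in Lemma 1 is comparable to $J_j(y)$. This proves (i).

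For (ii), prescribe $v_0^-$ and $v_j^+$ of norm at most $c\rho_0$, and set $e_s=F(y_s+v_s)+\varepsilon\omega_{s+1}-y_{s+1}-A_sv_s$. The equations

$$v_s^+=A_s^{-1}(v_{s+1}^+-e_s^+),\qquad v_{s+1}^-=A_sv_s^-+e_s^-$$

define a contraction of the ball $\max_s\|v_s\|\le c\rho_0$. For every such $v_0^-$, the image of the map in Lemma 1(ii) therefore contains a ball of fixed radius. Changing variables and integrating over $v_0^-$ gives (ii). □

## FEYNMAN-KAC PATH MEASURES

Write $\Pi_t=\prod_{s<t}G(X_s)$. By compactness, an $\varepsilon$-orbit that stays in $S$ for a long time before and after $s$ is close to $K$ at time $s$. The shadowing lemma then gives an integer $k_0\ge1$ with the following property. Every path with $\Pi_t>0$ stays within $\rho_0/8$ of some orbit of $K$ on $[k_0,t-k_0]$.

A *shadow* of $(x_0,\dots,x_t)$ is a point $y\in K$ such that $|x_s-y_s|\le\rho_0/4$ for $k_0\le s\le t-k_0$. We denote the set of shadows by $\mathrm{Sh}$.

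**Lemma 3.** *For $t\le1/\varepsilon$, $x\in E$ and every relatively open $B\subset K$,*

$$\gamma_t(1)\asymp e^{t\Lambda},\qquad \mathbb Q_t(\mathrm{Sh}\subset B)\le C\mu(B),\qquad \mathbb E_x[\Pi_t;\ \mathrm{Sh}\subset B]\le C\varepsilon^{-d_u}e^{t\Lambda}\mu(B).$$

*Proof.* The case $t<2k_0$ is immediate. Otherwise, suppose that $\Pi_t>0$. Then $\mathrm{Sh}$ lies between two Bowen balls of fixed radii over $[k_0,t-k_0]$. By (2) and Lemma 2, every $y\in\mathrm{Sh}$ satisfies $\Pi_t/\mu(\mathrm{Sh})\asymp e^{t\Lambda}J_t(y)$. Fubini's theorem gives

$$\mathbb E\Big[\Pi_t\frac{\mu(\mathrm{Sh}\cap B)}{\mu(\mathrm{Sh})}\Big]\asymp e^{t\Lambda}\int_BJ_t(y)\,\mathbb P(\Pi_t>0,\ y\in\mathrm{Sh})\,\mu(dy).$$

Given the noise, $X_{k_0}$ has a bounded density. By the two parts of Lemma 2, the last probability is comparable to $1/J_t(y)$. Taking $B=K$, and then a general $B$, proves the first two assertions.

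When $X_0=x$, condition on $X_{k_0-1}$ and on the noise after time $k_0$. The density of $X_{k_0}$ is then at most $C\varepsilon^{-d}$, and it is supported in a ball of radius $\varepsilon$. Slicing this ball and using Lemma 2(i) bounds the probability by $C\varepsilon^{-d_u}/J_t(y)$. □

The next theorem is the main estimate. Once atypical futures are discarded, no starting point exceeds the average survival probability by more than a factor $\varepsilon^{-a^*-o(1)}$, at any horizon up to $1/\varepsilon$.

**Theorem 1.** *For every $a'>a^*$ there are compact sets $Y_\varepsilon\subset K$ such that*

$$\mathbb E_x[\Pi_k;\ (X_0,\dots,X_k)\text{ has a shadow in }Y_\varepsilon]\le\varepsilon^{-a'}e^{k\Lambda}\qquad(x\in E,\ k\le1/\varepsilon), \tag{8}$$

*and, for every fixed $\kappa$,*

$$\mu\Big(\bigcap_{0\le p\le\kappa L}F^{-p}Y_\varepsilon\Big)\longrightarrow1. \tag{9}$$

*Under (C), they can be chosen with $\mu(Y_\varepsilon)\ge1-\varepsilon^c$ for some $c>0$.*

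The idea is as follows. Between times $L/\chi_i$ and $L/\chi_{i+1}$, paths issued from one point can separate only along $W^i$. Their number therefore grows at rate at most $h_i$. Noisy paths lie near these manifolds but not on them, so the entropy bound must be stable under perturbation. We obtain this stability by compactness, in the spirit of the upper semicontinuity of partial entropy [17].

*Proof.* Fix a small $\alpha>0$. Constants in $O(\alpha L)$ do not depend on $\alpha$, and $\varepsilon$ is taken small after all other choices. Put $n=\lceil L/\chi_r\rceil$.

*Step 1. A stable covering property.* Let $\ell_*\ge1$ be the constant specified in Step 2, which depends only on $\alpha$ and the model. By (F4), there are $\rho_1>0$ and a set of measure greater than $1-\alpha/2$ on which

$$Z_i(y):=\{z\in K:\ |z_{-s}-y_{-s}|\le\rho_1e^{-(\chi_{i+1}+\alpha)s}\ \text{ for all }s\ge0\}\subset\pi_i(y)$$

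for $0\le i<r$. Choose $\rho\le\rho_0/4$ so that $\ell_*^2\rho$ is small compared with both $\alpha$ and $\rho_1$.

By (4), this set has a compact subset $\Gamma$ with $\mu(\Gamma)>1-\alpha$ such that, for some integer $q\ge1/\alpha$,

$$\mu_y^i(B_q(y,\rho/8))\ge e^{-q(h_i+\alpha)}\qquad(y\in\Gamma,\ 0\le i<r).$$

For $y\in\Gamma$, all points of $\Gamma\cap Z_i(y)$ share one conditional measure. A maximal separated subset therefore yields a cover of $\Gamma\cap Z_i(y)$ by at most $e^{q(h_i+\alpha)}$ open balls $B_q(\cdot,\rho/4)$.

Given an integer $s_1$, let $\Gamma'$ be the $1/s_1$-neighborhood of $\Gamma$ in $K$, and set

$$Z_i'(y)=\{z\in\Gamma':\ |z_{-s}-y_{-s}|\le\rho_1e^{-(\chi_{i+1}+\alpha)s}+1/s_1\ \text{ for }0\le s\le s_1\}.$$

We claim that, for $s_1$ large enough,

$$Z_i'(y)\text{ is covered by at most }e^{q(h_i+\alpha)}\text{ balls }B_q(\cdot,\rho/4)\qquad(y\in\Gamma',\ 0\le i<r). \tag{10}$$

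Otherwise, take counterexamples with $s_1\to\infty$, with $i$ fixed, and with centers converging to some $y\in\Gamma$. Each contains a point outside the open cover of $\Gamma\cap Z_i(y)$. A limit of these points lies in $\Gamma\cap Z_i(y)$ and outside the cover, which is impossible. We fix $s_1$ so that (10) holds.

*Step 2. The sets $Y_\varepsilon$.* Call $y$ *admissible* if $y_0,\dots,y_n$ carry splittings, inner products and numbers $\ell_s$ as in (F2), and the following two conditions hold.

(a) All but at most $4\alpha n$ times $s\le n$ are *good*, meaning that $\ell_s\le\ell_*$ and $y_s\in\Gamma'$.

(b) For $g=\log G$ and $g=\varphi$, and all $s\le n$, we have $|\sum_{j<s}g(y_j)-s\mu(g)|\le\alpha n$.

In general, use the norms of (F2), and choose $\ell_*$ with $\mu(\ell>\ell_*)<\alpha$. By the ergodic theorem, each Birkhoff sum involved differs from its mean by $o(n)$, uniformly up to time $\kappa L+n$. Hence all the points $y_p$ with $p\le\kappa L$ are admissible with probability tending to $1$.

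Under (C) we choose the norms differently. The functions

$$D_k(y)=\max_i\ \max_{v\in E_i(y),\,|v|=1}\big|\log|DF^k(y)v|-k\chi_i\big|$$

are continuous and subadditive, and $\mu(D_k)/k\to0$. Choose $k_1$ so that $\psi=D_{k_1}/k_1$ satisfies $\mu(\psi)<\alpha^2/4$. Cutting into blocks of length $k_1$ and averaging over their offsets gives $D_k(y)\le\sum_{j<k}\psi(y_j)+C_\alpha$. On $E_i(y_s)$ put

$$\|v\|_s^2=\sum_{j=0}^n|DF^{j-s}(y_s)v|^2e^{-2\chi_i(j-s)-2\alpha|j-s|}.$$

Use an adapted norm on the stable space, and declare the summands orthogonal. Their Euclidean angles are bounded below by continuity. So (3) holds with $\ell_s=\ell_*e^{g_s}$, where $\ell_*$ is a constant depending on $\alpha$ and

$$g_s=\max_{\mathcal I}\Big(\sum_{j\in\mathcal I}\big(\psi(y_j)-\alpha/2\big)-\alpha\,\mathrm{dist}(s,\mathcal I)\Big)_+.$$

The maximum is over integer intervals $\mathcal I\subset[0,n]$. If $g_s>0$, then $s$ belongs to an interval on which the average of $\psi$ exceeds $\alpha/2$. Such intervals have a subcover of multiplicity at most two, so there are at most $(4/\alpha)\sum_{j\le n}\psi(y_j)$ such times.

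Now apply the large deviation bound of (F1) to $\psi$, $\log G$, $\varphi$, and a continuous function between $1_\Gamma$ and $1_{\Gamma'}$. It shows that (a) and (b) hold outside a set of measure $e^{-cn}$.

In either case, let $Y_\varepsilon$ be a compact subset of the admissible set, losing at most $\varepsilon$ of its measure. This proves (9) and the last assertion of the theorem. By (a) and the slow variation of $\ell_s$, an admissible point satisfies $\ell_s\le\ell_*e^{4\alpha^2n}\le e^{\alpha n}$ for all $s\le n$.

*Step 3. Two futures of the same point.* Fix $x$ and $k$, and put $m=\min(k,n)$. Let $s_0=O(\alpha L)$ be the least integer with $\theta^{s_0}\le e^{-3\alpha n}$. If $k\le3s_0$, then (8) follows from $\Pi_k\le1$ when $\alpha$ is small. We assume from now on that $k>3s_0$.

Consider all $\varepsilon$-orbits of length $k$ from $x$ that have a shadow in $Y_\varepsilon$, and assign one such shadow to each. By (7), a path and its shadow satisfy

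$$|x_s-y_s|\le Ce^{-3\alpha n}\qquad(s_0\le s\le m-s_0). \tag{11}$$

Since $F$ is Lipschitz, two of these paths differ by at most $\varepsilon e^{O(\alpha L)}$ at time $s_0$. Choose $C_1$, independent of $\alpha$, such that $\varepsilon e^{C_1\alpha L}$ bounds both $\varepsilon'=2\varepsilon e^{\alpha n}$ and this difference in any of the Lyapunov norms.

For $j<n$, let $i(j)<r$ be the number of indices $l$ with $\chi_lj\ge L$. Call a block $[j,j+q]$ *interior* if

$$s_0+s_1\le j,\qquad j+q\le m-s_0,\qquad (\chi_{i(j)+1}+3\alpha)j\le(1-2C_1\alpha)L.$$

Let $x',x''$ be two of our paths, with shadows $y',y''$. Suppose that $[j,j+q]$ is interior, that $j$ is good for both shadows, and that $|x'_s-x''_s|\le\rho$ for all $s\le j$. We claim that

$$y''_j\in Z'_{i(j)}(y'_j). \tag{12}$$

Put $i=i(j)$. Both paths follow $y'$ on $[k_0,j]$. By (7), for $s_0\le s\le j$ they lie in the ball $U_s$ around $y'_s$ of radius $C(e^{-3\alpha n}+\rho\theta^{j-s})$. Along $y'$ we have $\ell_s\le\min(e^{\alpha n},\ell_*e^{\alpha(j-s)})$. Hence, in the Lyapunov norms,

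$$\sup_{U_s}\|DF-DF(y_s')\|\le C\big(e^{-\alpha n}+\rho\ell_*^2(e^{2\alpha}\theta)^{j-s}\big)\le\alpha.$$

Lemma 1 therefore applies on $[s_0,j]$. We take $V^+=E_1\oplus\dots\oplus E_i$, let $V^-$ be the sum of the other spaces, and put

$$b_+=e^{\chi_i-\alpha},\qquad b_-=e^{\chi_{i+1}+\alpha},\qquad \sigma=\alpha.$$

For $i=0$, any large $b_+$ will do. With $\beta=\chi_{i+1}+3\alpha$ we have $b_-+\sigma<e^\beta<b_+-\sigma$. Since the block is interior,

$$u_s:=\ell_*\rho\,e^{-\beta(j-s)}\ge\ell_*\rho\,\varepsilon e^{2C_1\alpha L}.$$

For small $\varepsilon$, this sequence satisfies (6) and dominates $\|x_s''-x_s'\|$ at both ends. Lemma 1(i), converted back to Euclidean norms, gives

$$|x''_{j-s}-x'_{j-s}|\le2\ell_*^2\rho\,e^{-(\chi_{i+1}+2\alpha)s}\le\rho_1e^{-(\chi_{i+1}+\alpha)s}\qquad(0\le s\le s_1).$$

Together with (11), this proves (12).

*Step 4. Counting the futures.* For each shadow, some residue class modulo $q$ contains at most $4\alpha n/q$ times that are not good. Divide the paths into $q$ families according to such a residue. Within one family, cut $[0,m]$ into blocks at the times of that residue class.

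The blocks that are not interior have total length $O(\alpha L)$. Indeed, they lie within $O(\alpha L)$ of $0$, of $m$, or of one of the times $L/\chi_l$.

We refine each family block by block, so that paths in one class stay within $\rho$ of each other up to the current time. A class can always be continued for one step by splitting it into $C_0$ parts. The constant $C_0$ depends only on $d$ and the Lipschitz constant of $F$.

At an interior block $[j,j+q]$, first split each class according to whether $j$ is good. By (10), (11) and (12), the part where $j$ is good needs at most $e^{q(h_{i(j)}+\alpha)}$ subclasses over the block. In every other case we use the bound $C_0$ per step.

There are at most $2^{n/q+2}=e^{O(\alpha L)}$ patterns of good and bad starting times. In each pattern that occurs, the crude bound is used for $O(\alpha L)$ steps. Since $h_l-h_{l-1}=\delta_l\chi_l$, the total number of classes at time $m$ is at most

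$$\exp\Big(\sum_{j<m}h_{i(j)}+O(\alpha L)\Big)=\exp\Big(\sum_l\delta_l(\chi_lm-L)_++O(\alpha L)\Big). \tag{13}$$

*Step 5. The weight of a class.* Let $y$ be the shadow of one member of a class. All members follow $y$ on $[k_0,m-k_0]$.

Suppose first that $k\ge n$. Every shadow of every member belongs to

$$B=\{z\in K:\ |z_s-y_s|<\rho_0\ \text{ for }k_0\le s\le n-k_0\}.$$

By (2) and (b), $\mu(B)\le e^{-nh+O(\alpha L)}$. Lemma 3 bounds the weight of the class by $e^{k\Lambda+d_uL-nh+O(\alpha L)}$. The count (13) is $e^{nh-\delta^uL+O(\alpha L)}$. The product of the two is $e^{k\Lambda+a^*L+O(\alpha L)}$.

Suppose now that $k<n$, and put $i=i(k)$ and $D=d_1+\dots+d_i$. Consider the event that $X$ follows $y$ on $[k_0,k-k_0]$. On this event $\Pi_k\le e^{k\mu(\log G)+O(\alpha L)}$, and (11) holds.

Condition on $X_{s_0-1}$ and on the noise after time $s_0$. Apply Lemma 1(ii) on $[s_0,k-s_0]$, with $V^+=E_1\oplus\dots\oplus E_i$ and $\sigma=\alpha$. By (3), the values of $X_{s_0}$ compatible with the event meet each plane parallel to $V^+$ in Euclidean $D$-volume at most

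$$\exp\Big(-k\sum_{l\le i}d_l\chi_l+O(\alpha L)\Big).$$

The conditional density of $X_{s_0}$ is at most $C\varepsilon^{-d}$, and its support has transverse volume at most $C\varepsilon^{d-D}$. The event therefore has probability at most

$$\exp\Big(-\sum_ld_l(\chi_lk-L)_++O(\alpha L)\Big).$$

This bound is trivially true when $i=0$. Multiplying by the bound on $\Pi_k$ and by (13), and using (5), we bound the left side of (8) by

$$\exp\Big(k\Lambda+\sum_l(d_l-\delta_l)\min(\chi_lk,L)+O(\alpha L)\Big).$$

Since $\delta_l\le d_l$, the sum is at most $a^*L$. In both cases, (8) follows by taking $\alpha$ small. □

The converse estimate says that the pasts of long surviving paths form a rare set. Put $\kappa_0=2/|\log\theta|$, and consider times satisfying

$$p\ge\kappa_0L,\qquad t-p\ge\kappa_0L,\qquad t\le1/\varepsilon. \tag{14}$$

**Theorem 2.** *For every $\alpha>0$ there are measurable sets $\mathcal A_p\subset E^{p+1}$, depending on $\varepsilon$, such that, uniformly under (14),*

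$$\mathbb Q_p(\mathcal A_p)\le C\varepsilon^{a^*-\alpha},\qquad \mathbb Q_t\big((X_0,\dots,X_p)\in\mathcal A_p\big)\longrightarrow1.$$

*Proof.* Take a Markov partition of diameter at most $\rho_0/4$. Let $P(z)$ be the cylinder of points that visit the same rectangles as $z$ at times $-p,\dots,0$. It is a union of full unstable fibers of one rectangle. By (7) applied to true orbits, its stable fibers have diameter at most $C\theta^p\le\varepsilon$.

By the product structure in (F1), the ratio

$$\mu\big(P(z)\cap\{|\cdot-z|\le2\varepsilon\}\big)\big/\mu(P(z)) \tag{15}$$

is at least a constant times the conditional mass of the $\varepsilon$-ball around $z$ in its unstable fiber. For almost every $z$, this conditional measure is proportional to $\mu^r_z$ near $z$. By (F3), the ratio (15) is therefore at least $\varepsilon^{\delta^u+\alpha}$ on a compact set $Y$ of measure $1-o(1)$, uniformly in $p$.

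Let $\mathcal A_p$ be the set of paths for which some $y\in F^{-p}Y$ satisfies

$$|x_s-y_s|\le\rho_0/4\quad(k_0\le s\le p),\qquad |x_p-y_p|\le C\varepsilon.$$

By Lemma 3, a path with law $\mathbb Q_t$ has a shadow in $F^{-p}Y$ with probability $1-o(1)$. By (7) and (14), its initial segment then belongs to $\mathcal A_p$, if $C$ is large enough.

Fix a cylinder $P$. The lower bound on (15) shows that $P\cap Y$ is covered by at most $\varepsilon^{-\delta^u-\alpha}$ balls of radius $5\varepsilon$ centered in $P\cap Y$. Every path in $\mathcal A_p$ follows $F^{-p}z$ on $[k_0,p]$ and ends within $C\varepsilon$ of $z$, for some cylinder $P$ and one of its centers $z$. By Lemmas 2 and 3 and by (F1), the paths attached to one center have $\mathbb Q_p$-probability at most

$$C\varepsilon^{d_u}e^{\varphi_p(F^{-p}z)-p\Lambda}\le C\varepsilon^{d_u}\mu(P).$$

Summing over centers and cylinders completes the proof. □

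## PARTICLE APPROXIMATIONS

We treat both hard obstacle algorithms of Ref. [1]. Each starts from $N$ independent copies of $X_0$.

- In the first, every particle independently selects a parent with probability proportional to $G$.
- In the second, a particle at $x$ is kept with probability $G(x)$, and otherwise selects a parent in the same way.

The particles then move independently. Let $\eta_p^N$ be their empirical measure, and let $\mathbb Q_p^N$ be the empirical measure of their ancestral lines. Set

$$\tau^N=\inf\{p:\ \eta^N_p(G)=0\},\qquad \gamma_t^N(1)=\prod_{p<t}\eta_p^N(G),\qquad R_t=\gamma_t^N(1)/\gamma_t(1).$$

After time $\tau^N$ all these measures and estimates are set to zero.

For a bounded measurable function $f$ on $E^{t+1}$ and $p\le t$, define

$$f_{p,t}(x_0,\dots,x_p)=\frac{\gamma_p(1)}{\gamma_t(1)}\,\mathbb E\Big[f(X_0,\dots,X_t)\prod_{p\le s<t}G(X_s)\ \Big|\ X_0=x_0,\dots,X_p=x_p\Big].$$

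In both algorithms, a particle at $x$ has on average $G(x)/\eta_p^N(G)$ children. It follows that $p\mapsto R_p\mathbb Q_p^N(f_{p,t})$ is a martingale with mean $\mathbb Q_t(f)$, for the filtration $(\mathcal F_p)$ of the ancestral lines. This is the path-space form of Proposition 2 of Ref. [1]. Note that $R_p$ is $\mathcal F_{p-1}$-measurable and has mean $1$.

**Proposition 1.** *(i) Let $\mathcal G\subset E^{t+1}$ be measurable, with $(1_{\mathcal G})_{p,t}\le H$ for all $p\le t$. For $0\le f\le1$,*

$$\mathbb E\big|R_t\mathbb Q_t^N(f)-\mathbb Q_t(f)\big|\le2\,\mathbb Q_t(\mathcal G^c)+4\big((t+1)^2H/N\big)^{1/3}.$$

*(ii) For $p\le t$ and measurable $\mathcal A\subset E^{p+1}$,*

$$\mathbb E\min(R_p,R_t)\le N\mathbb Q_p(\mathcal A)+\mathbb Q_t\big((X_0,\dots,X_p)\notin\mathcal A\big).$$

*Proof.* By unbiasedness, $f1_{\mathcal G^c}$ contributes at most $2\mathbb Q_t(\mathcal G^c)$ in (i). Put $g=f1_{\mathcal G}$, $M_p=R_p\mathbb Q_p^N(g_{p,t})$ and $M_{-1}=\mathbb Q_t(g)$. For $A>0$, conditional independence of the particles gives

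$$\mathbb E\big[(M_p-M_{p-1})^2;\ R_p\le A\big]\le\frac AN\,\mathbb E\big[R_p\mathbb Q^N_p(g_{p,t}^2)\big]\le\frac{AH}N.$$

The truncated increments are martingale differences, because $R_p$ is predictable. Their sum equals $M_t-M_{-1}$ unless $\max_{p\le t}R_p>A$, and this event has probability at most $(t+1)/A$. Since $M_t\ge0$ and $\mathbb EM_t=M_{-1}\le1$,

$$\mathbb E|M_t-M_{-1}|=2\,\mathbb E(M_{-1}-M_t)_+\le2\frac{t+1}A+2\sqrt{\frac{(t+1)AH}N}.$$

Choosing $A$ to make the two terms equal proves (i).

For (ii), suppose that some ancestral line at time $p$ lies in $\mathcal A$. Then $R_p\le NR_p\mathbb Q_p^N(\mathcal A)$, and the right side has mean $N\mathbb Q_p(\mathcal A)$. If no line does, then

$$\mathbb E[R_t\mid\mathcal F_p]=R_p\mathbb Q_p^N(1_{p,t}1_{\mathcal A^c}).$$

The mean of this last variable is the second term in (ii). □

### Large Populations

**Theorem 3.** *Assume (H), and let $N\ge\varepsilon^{-a}$ with $a>a^*$. For both algorithms and every fixed $\kappa$,*

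$$\sup_{t\le\kappa L}\ \sup_{0\le f\le1}\ \mathbb E\big|R_t\mathbb Q_t^N(f)-\mathbb Q_t(f)\big|\longrightarrow0.$$

*If (C) also holds, there is $c>0$ such that the same supremum, taken over $t\le\varepsilon^{-c}$, is at most $\varepsilon^{2c}$. In particular, under (C),*

$$\mathbb E\max_{t\le\varepsilon^{-c}}|R_t-1|\le\varepsilon^c.$$

These bounds also control extinction and the normalized estimates, since

$$\mathbb P(\tau^N<t)\le\mathbb E|R_t-1|,\qquad |\mathbb Q_t^N(f)-\mathbb Q_t(f)|\le|R_t-1|+|R_t\mathbb Q_t^N(f)-\mathbb Q_t(f)|.$$

*Proof.* Choose $a'\in(a^*,a)$ and the sets $Y_\varepsilon$ of Theorem 1. Let $\mathcal G$ be the set of paths that have a shadow in $Y=\bigcap_{p\le t}F^{-p}Y_\varepsilon$. The part of such a path from time $p$ onward has a shadow in $Y_\varepsilon$. By (8) and Lemma 3,

$$(1_{\mathcal G})_{p,t}\le C\varepsilon^{-a'},\qquad \mathbb Q_t(\mathcal G^c)\le C\mu(K\setminus Y).$$

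Proposition 1(i) bounds the error by

$$C\mu(K\setminus Y)+C\big((t+1)^2\varepsilon^{a-a'}\big)^{1/3}.$$

By (9), this tends to zero uniformly for $t\le\kappa L$. Under (C), the first term is at most $C(t+1)\varepsilon^{c'}$ for some $c'>0$, and it suffices to take $c$ small. The bound on the maximum follows by summing over $t$. □

The next corollary concerns the estimate $\Lambda_t^N=t^{-1}\log\gamma_t^N(1)$ of the decay exponent. It is the counterpart of Corollary 4 of Ref. [1].

**Corollary 1.** *Assume (H), and let $N\ge\varepsilon^{-a}$ with $a>a^*$. There are times $t=t(\varepsilon)$ with $t/L\to\infty$ such that $\mathbb P(\tau^N<t)\to0$ and $t(\Lambda_t^N-\Lambda)$ is bounded in probability as $\varepsilon\to0$.*

*Proof.* A diagonal argument in $\kappa$ gives such times $t\le1/\varepsilon$ with $\mathbb E|R_t-1|\to0$. By Lemma 3, $t(\Lambda_t^N-\Lambda)=\log R_t+O(1)$. □

### Small Populations

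**Theorem 4.** *Assume (H), and let $N\le\varepsilon^{-a}$ with $a<a^*$. For both algorithms, uniformly over the times satisfying (14),*

$$\mathbb E\min(R_p,R_t)\longrightarrow0.$$

*Proof.* Apply Proposition 1(ii) to the sets of Theorem 2, with $\alpha<a^*-a$. □

This proof uses only the martingale property. It therefore covers every resampling rule that produces $N$ equally weighted particles with the correct expected numbers of children, including the stratified and systematic rules.

**Corollary 2.** *Under (H), formula (1) holds for both algorithms and every $\kappa>2\kappa_0$.*

*Proof.* Theorem 3 gives the upper bound. For the lower bound, let $N\le\varepsilon^{-a}$ with $a<a^*$, and take $p=\lceil\kappa_0L\rceil$ and $t=2p$. By Theorem 4,

$$\mathbb E|R_p-1|+\mathbb E|R_t-1|\ge\mathbb E|R_p-R_t|=2-2\,\mathbb E\min(R_p,R_t)\longrightarrow2,$$

uniformly in such $N$. For small $\varepsilon$, one of the two errors exceeds $1/2$. □

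Two questions remain open. We do not know whether polynomial horizons can be reached for every $a>a^*$ without (C). Also, Theorem 4 concerns the relative accuracy of survival probabilities, and it does not assert that the estimate of $\Lambda$ has a nonzero limiting bias when $a<a^*$.
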